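\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\PT}{PT}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{Identification and Selection of the Factorization\\ in the Kronecker Covariance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Kronecker product model for an $n\times n$ covariance matrix starts from an ordered factorization $n=n_1\cdots n_v$. We ask whether the covariance matrix determines this factorization, and what the quadratic form estimator estimates when the sizes are listed in the wrong order. We prove a unique factorization theorem for positive definite matrices, in which the only ambiguity comes from factors of the form $\diag(1,t,t^2,\ldots)$. A wrong order pushes the fitted sub-matrices to the identity. If the sizes are $r\ge2$ distinct primes, occurring in comparable numbers and in random order, the best order fixed in advance retains the equivalent of $\sqrt v$, $\log v$ or a bounded number of the $v$ sub-matrices, according as $r=2$, $r=3$ or $r\ge4$. The relative Frobenius error then tends to one, whatever the sample size $T$. However, the factorization can be recovered from any $T\ge2$ Gaussian observations in $O(nT\log n)$ operations. Under weak dependence this needs a separation of order $\sqrt{\log\log n/(nT)}$, which is optimal.
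\end{abstract}

\textit{Some key words:} Covariance matrix; Kronecker product; Misspecification; Partial trace; Unique factorization

\section{Introduction}

A large covariance matrix can be estimated from few observations only if it has some structure. One parsimonious structure is the Kronecker product model
\begin{equation}\label{model}
\Sigma=\sigma^2\times\Sigma_v\otimes\cdots\otimes\Sigma_1,
\end{equation}
in which $\Sigma_j$ is an $n_j\times n_j$ positive definite matrix of trace $n_j\ge2$, and $n=n_1\cdots n_v$. (We number the sub-matrices from the right.) \citet{HLT} and \citet{LT} studied it with the $n_j$ bounded and $v\to\infty$. The latter introduced the \textit{quadratic form estimator}, which estimates each $\Sigma_j$ by a partial trace of the sample covariance matrix. They proved its consistency in relative Frobenius norm and used it to test hypotheses about the mean.

To compute this estimator one has to supply the list $\bn=(n_1,\ldots,n_v)$. The dimension does not determine the list. With the variables kept in their recorded order, $5\times2\times2$, $2\times5\times2$ and $2\times2\times5$ are three different models for $n=20$, and the number of such arrangements can grow exponentially in $v$. A choice has to be made whenever the nesting of a vectorized array is not documented, or the model is applied to data with no evident array structure. \citet[Section 6.2]{LT} compared the arrangements by simulation and found little difference between them. Their design, however, has a diagonal $\Sigma$ with i.i.d.\ entries. Rearranging the sizes amounts to permuting the variables, and this design is invariant under permutations, so all arrangements have exactly the same risk in it. The question of whether the order matters is therefore left open. We answer it in three parts.

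First, the factorization is identified, apart from one explicit exception. Every positive definite matrix is a Kronecker product of indecomposable matrices in essentially one way. The only freedom is to reorder the prime factors of a block $\diag(1,t,t^2,\ldots)$.

Second, a wrong order typically loses almost all of the dependence. Regard a factorization as a path from $1$ to $n$ through the divisors of $n$. We show that a fitted sub-matrix is close to the identity unless, at that point, the working path is close to the true one. When the true order is random we find the exact order of magnitude of what survives. It is $\sqrt v$, $\log v$ or $1$, depending on the number of distinct primes in $n$, against $v$ for the correct order.

Third, the same partial traces can be used to find the factorization. A sequential rule recovers $v$ and $n_1,\ldots,n_v$ from two observations, and its separation condition is optimal in the weakly dependent case.

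The recent theory of the model takes $\bn$ as known. This is true of the analysis of partial traces by \citet{MH}, who showed that one observation can suffice, and of the likelihood theory of \citet{FORW} and \citet{HC}. It is also true of the separability tests of \citet{SH} and \citet{MMR}. \citet{HLT} discuss model selection, and we use their observation that the model is linear in $\log\Sigma$. The closest works that we know concern other classes of matrices. \citet{CCX} select the sizes in a two-factor Kronecker approximation of a noisy matrix, under assumptions that exclude ambiguous cases. \citet{VD} study the factorizations of binary matrices, where even the number of indecomposable factors need not be unique. We know of no earlier unique factorization theorem for covariance matrices, and of no earlier analysis of a wrongly ordered fit.

Our second set of results depends on comparing the digits of an integer in two number systems, and it borrows several ideas from number theory. The Fourier treatment of independent digits goes back to \citet{Cassels} and \citet{Schmidt}. The use of linear forms in logarithms follows \citet{Stewart}. Lemma \ref{lem:decay} is an analogue, for sampling without replacement from any finite set of primes, of the estimate in Section 7 of \citet{Tao}. Its proof combines his plan of crossing one long inactive stretch at a time with an overshoot argument of the kind used by \citet{LS}.

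Section \ref{sec:id} treats identification and Section \ref{sec:est} describes the estimator under an arbitrary working factorization. Sections \ref{sec:wrong} and \ref{sec:sel} contain the results on misspecification and selection, and Section \ref{sec:conc} lists what remains open. Proofs are in the Appendix, and Section \ref{sec:aux} collects the standard results that they use.

\subsection{Notation}

Rows and columns are numbered from $0$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{\ell_2}$, and $\dist$ refers to the Frobenius norm. We write $q\mid n$ if $q$ divides $n$, and call two integers \textit{comparable} if one divides the other. The number of prime factors of $q$, counted with multiplicity, is $\Omega(q)$. The denominator of a rational number is always taken in lowest terms. The distance from a real number $\theta$ to the nearest integer is $\fr\theta$. The Kullback--Leibler divergence of $N(0,\Gamma)$ from the truth $N(0,\Sigma)$ is $\KL(\Sigma,\Gamma)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the numbers $d$ and $\kappa$ of Assumption \ref{as:basic} and may change from line to line.

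\section{The Model and Identification}\label{sec:id}

Let $\Sigma$ be any $n\times n$ positive definite matrix, $n\geq 2$. A divisor $q$ of $n$ is a \textit{cut} of $\Sigma$ if $\Sigma=A\otimes B$ with $B$ of size $q\times q$. The matrix is \textit{indecomposable} if its only cuts are $1$ and $n$. Under (\ref{model}), the partial products
\[
P_0:=1,\qquad P_j:=n_1\cdots n_j,\qquad j=1,\ldots,v,
\]
are cuts. There may be others. Call a matrix \textit{geometric} if it is a positive multiple of $G_k(t):=\diag(1,t,\ldots,t^{k-1})$ for some $t>0$. Every divisor of $k$ is a cut of $G_k(t)$, because
\begin{equation}\label{geo}
G_{ab}(t)=G_a(t^b)\otimes G_b(t)=G_b(t^a)\otimes G_a(t).
\end{equation}
This identity turns out to be the only source of ambiguity.

\begin{thm}\label{thm:id}
Let $\Sigma$ be positive definite.
\begin{enumerate}[(i)]
\item Let $q$ and $q'$ be incomparable cuts, $g:=\gcd(q,q')$ and $l:=\lcm(q,q')$. Then $\Sigma=A\otimes G_{l/g}(t)\otimes B$ for some $t>0$, with $B$ of size $g\times g$. In particular, the set of cuts is closed under $\gcd$ and $\lcm$.
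\item There is a factorization $\Sigma=F_s\otimes\cdots\otimes F_1$, with each $F_i$ indecomposable or geometric, that has the following property. Up to scalars, the factorizations of $\Sigma$ into indecomposable matrices are exactly those obtained by splitting each geometric $F_i$, through (\ref{geo}), into factors of prime size in any order.
\item Suppose that (\ref{model}) holds with indecomposable sub-matrices. Then $\Sigma$ determines $v$ and the unordered list of sizes. It determines the ordered list $\bn$, and with it every $\Sigma_j$, if and only if there is no $j$ such that $n_j\ne n_{j+1}$ and $\Sigma_{j+1}\otimes\Sigma_j$ is geometric.
\end{enumerate}
\end{thm}

No bound on the sizes or the eigenvalues is needed here. If $\Sigma$ is a correlation matrix, a geometric factor must be an identity matrix. The order is then identified unless two identity sub-matrices of different sizes are adjacent.

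\section{Estimation}\label{sec:est}

Let $M_T$ be the sample covariance matrix of $y_1,\ldots,y_T$. For a nonzero positive semidefinite $n\times n$ matrix $M$ and integers with $qm\mid n$, define the $m\times m$ normalized partial trace by
\begin{equation}\label{pt}
[\PT_{q,m}(M)]_{a,b}:=\frac{m}{\tr M}\sum_{x:\ \lfloor x/q\rfloor\equiv a\ (\mathrm{mod}\ m)}M_{x,\,x+(b-a)q},\qquad 0\le a,b<m.
\end{equation}
It is positive semidefinite with trace $m$, so $\|\PT_{q,m}(M)-I_m\|_F\le m$. If $M=A\otimes F\otimes B$, where $B$ is $q\times q$ and $F$ is $m\times m$ with trace $m$, then $\PT_{q,m}(M)=F$.

Let $\bfm=(m_1,\ldots,m_w)$ be a \textit{working factorization} of $n$, with partial products $Q_k:=m_1\cdots m_k$. The quadratic form estimator based on $\bfm$ is
\[
\tilde\Sigma(\bfm):=\frac{\tr M_T}{n}\times\tilde\Sigma_w\otimes\cdots\otimes\tilde\Sigma_1,\qquad \tilde\Sigma_k:=\PT_{Q_{k-1},m_k}(M_T).
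\]
The pseudo-true value of $\tilde\Sigma_k$ is $\Sigma_k^*:=\PT_{Q_{k-1},m_k}(\Sigma)$. From now on $\Sigma$ satisfies (\ref{model}), and we fix an integer $d\ge3$ and a number $0<\kappa\le1/2$.

\begin{assumption}\label{as:basic}
\begin{enumerate}[(i)]
\item All sizes $n_j$ and $m_k$ lie in $\{2,\ldots,d\}$, and $v\to\infty$.
\item $\lambda_{\min}(\Sigma_j)\ge\kappa$ for every $j$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:normal}
The vectors $y_1,\ldots,y_T$ are independent $N(\mu,\Sigma)$, and $T\ge2$.
\end{assumption}

Assumption \ref{as:basic} is Assumption 4.2 of \citet{LT} with the constants named, and it implies $v\asymp\log n$. Assumption \ref{as:normal} allows $T$ to be fixed or to grow at any rate. Our upper bounds use it only through the next lemma. Put $\bar d:=\lcm(2,\ldots,d)$ and
\[
\varepsilon_{n,T}:=\frac{\|\Sigma\|_F}{\tr\Sigma}\sqrt{\frac{\log v}{T}}.
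\]

\begin{lemma}\label{lem:sample}
Under Assumptions \ref{as:basic} and \ref{as:normal}, for large $v$ we have $\varepsilon_{n,T}\le n^{-c}$ and, with probability at least $1-1/v$,
\[
\max_{m\le\bar d,\ qm\mid n}\|\PT_{q,m}(M_T)-\PT_{q,m}(\Sigma)\|_F\le C\varepsilon_{n,T}.
\]
\end{lemma}

Sampling error is thus small for all working factorizations at once. What remains to be understood is the pseudo-true value.

\section{The Cost of a Wrong Order}\label{sec:wrong}

We measure the dependence retained by a working factorization by
\[
S(\bfm):=\sum_{k=1}^w\|\Sigma_k^*-I_{m_k}\|_F.
\]
For a divisor $q$ of $n$, let $J$ be the smallest index with $P_J\ge q$, and put
\[
D(q):=\log\frac{\lcm(q,P_J)}{\gcd(q,P_J)}.
\]
Although $q$ and $P_J$ agree up to a factor $d$, their prime factorizations may be very different, and $D(q)$ measures this difference. It vanishes exactly on the true path $P_0,\ldots,P_v$.

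\begin{thm}\label{thm:det}
Under Assumption \ref{as:basic}, if $m\le d$, $qm\mid n$ and $D(q)\ge16$, then
\[
\|\PT_{q,m}(\Sigma)-I_m\|_F\le C\exp\Big(-c\,\frac{\log D(q)}{\log\log D(q)}\Big).
\]
\end{thm}

For example, let $\bn$ consist of $v/2$ twos followed by $v/2$ threes, and let $\bfm$ be the reversed list. This is the mistake of confusing row-major with column-major storage. Then $D(Q_k)\ge\min(k,v-k)\log2$, so $S(\bfm)=o(v)$ whatever the sub-matrices are.

The slow rate reflects a problem in number theory. In the same example, give every $\Sigma_j$ a unit diagonal and off-diagonal entries $1/2$. Let $q=3^k<2^{v/2}$ have $s$ ones in its binary expansion. By the Chinese remainder theorem, a fraction $2^{-s}$ of the indices $x$ in (\ref{pt}) have binary digit zero at all $s$ of these places. Hence $[\PT_{q,3}(\Sigma)]_{0,1}\ge4^{-s}$. Theorem \ref{thm:det} therefore contains the bound $s\ge c\log k/\log\log k$ of \citet{Stewart}, and an exponent of larger order would improve that bound. Averaging over the true order avoids this obstacle and gives a sharp result.

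\begin{assumption}\label{as:primes}
The sizes $n_j$ take their values in a set $\mathcal P$ of $r\ge2$ primes, and each prime in $\mathcal P$ occurs at least $\kappa v$ times.
\end{assumption}

\begin{assumption}\label{as:signal}
$\|\Sigma_j-I_{n_j}\|_F\ge\kappa$ for every $j$.
\end{assumption}

Prime sizes give the most parsimonious Kronecker models for a given $n$, and for $r=1$ there is only one order. Assumption \ref{as:signal} says that every sub-matrix carries some information, so that $S(\bn)\asymp v$. Define
\[
g_2(v):=\sqrt v,\qquad g_3(v):=\log v,\qquad g_r(v):=1\quad(r\ge4).
\]

\begin{thm}\label{thm:rand}
Let $\bn$ be a uniformly random arrangement of the prime factors of $n$, and let the sub-matrices depend on $\bn$ in any way. Suppose that Assumptions \ref{as:basic} and \ref{as:primes} hold.
\begin{enumerate}[(i)]
\item Every nonrandom working factorization satisfies $\E S(\bfm)\le Cg_r(v)$.
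\item If Assumption \ref{as:signal} also holds, some nonrandom working factorization satisfies $\E S(\bfm)\ge cg_r(v)$.
\end{enumerate}
\end{thm}

The three regimes are those of P\'olya's theorem on the recurrence of random walks. An arrangement of $r$ primes is an increasing path in $\mathbb Z^r$. The difference of two such paths is a walk in dimension $r-1$, which visits the origin about $g_r(v)$ times. Each shared step gives one correct sub-matrix, and this proves part (ii). The main work is part (i), which says that all the other sub-matrices together add no more than a constant multiple of this amount. When $r\ge4$, the pseudo-true covariance matrix has largest eigenvalue at most $\sigma^2e^{S(\bfm)}=O_p(\sigma^2)$. Under Assumption \ref{as:signal}, that of $\Sigma$ is at least $\sigma^2n^c$.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{as:basic} and \ref{as:signal} hold.
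\begin{enumerate}[(i)]
\item Let $\Gamma=\gamma^2\times\Gamma_w\otimes\cdots\otimes\Gamma_1$, where $\Gamma_k$ is $m_k\times m_k$ with trace $m_k$ and $\lambda_{\min}(\Gamma_k)\ge\kappa$. Then
\[
\KL(\Sigma,\Gamma)\ge\big(1-CS(\bfm)/v\big)\KL(\Sigma,\sigma^2I_n).
\]
\item Let Assumptions \ref{as:normal} and \ref{as:primes} also hold. Let one of $\bn$ and $\bfm$ be a uniformly random arrangement of the prime factors of $n$, and let the other be nonrandom. Then $S(\bfm)=o_p(v)$ and, for any sequence of sample sizes,
\[
\frac{\|\tilde\Sigma(\bfm)-\Sigma\|_F}{\|\Sigma\|_F}\xrightarrow{p}1.
\]
\end{enumerate}
\end{corollary}

By part (ii), for every true order, almost every working order gives the same limiting relative error as the zero matrix. Part (i) shows that the fault lies with the working model. No estimator taking values in its parameter space can realize more than a vanishing fraction of the available gain in likelihood over $\sigma^2I_n$.

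\section{Selection of the Factorization}\label{sec:sel}

We now let the data choose $\bn$. The sizes need not be prime, and only their upper bound $d$ is known. For an $L\times L$ positive semidefinite matrix $F$ of trace $L$ and $p\mid L$, define the residual
\[
e_p(F):=\|F-\PT_{p,L/p}(F)\otimes\PT_{1,p}(F)\|_F.
\]
Choose a threshold $\lambda>0$, start from $q=1$, and repeat the following steps until $q=n$.
\begin{enumerate}[1.]
\item Put $L:=\gcd(n/q,\bar d)$ and compute $\hat F:=\PT_{q,L}(M_T)$.
\item Find the smallest $p\in\{2,\ldots,d\}$ with $p\mid L$ and $e_p(\hat F)\le\lambda$. If there is none, report failure.
\item Record $p$ as the next size and replace $q$ by $qp$.
\end{enumerate}
Call the resulting list $\hat\bn$. Each $\hat F$ has bounded size and can be computed from the data in $O(nT)$ operations without forming $M_T$. The total cost is $O(nT\log n)$.

Let $\delta_j$ be the distance from $\Sigma_j$ to the set of positive definite $n_j\times n_j$ matrices that are geometric or decomposable, and put $\delta:=\min_j\delta_j$. If $n_j$ is prime, $\delta_j$ is at least the largest absolute off-diagonal entry of $\Sigma_j$.

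\begin{thm}\label{thm:sel}
Under Assumptions \ref{as:basic} and \ref{as:normal}, there are constants $c_0,C_0>0$, depending only on $d$ and $\kappa$, such that $C_0\varepsilon_{n,T}\le\lambda\le c_0\delta$ implies $\Prob(\hat\bn=\bn)\ge1-1/v$ for large $v$.
\end{thm}

If $\delta$ is bounded away from zero, $\lambda=1/\log n$ works for every $T\ge2$. On the event $\hat\bn=\bn$, the estimator $\tilde\Sigma(\hat\bn)$ and the associated Lagrange multiplier and Wald statistics equal those based on the true factorization. The rates and limit distributions in \citet{LT} therefore remain valid after selection, under their other conditions.

In the leading weakly dependent case of that article, $\|\Sigma\|_F^2=O(\sigma^4n)$. Theorem \ref{thm:sel} then requires a separation $\delta$ of order $\sqrt{\log v/(nT)}\asymp\sqrt{\log\log n/(nT)}$. No procedure can manage with less.

\begin{thm}\label{thm:low}
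There is an absolute constant $c>0$ with the following property. Let $n=6^{v/2}$ with $v$ even and large, and let $T\geq 2$. For any estimator of $\bn$, there is a model satisfying Assumptions \ref{as:basic} and \ref{as:normal}, with $\mu=0$, $\sigma=1$, $\|\Sigma\|_F^2\le2n$ and $\delta\ge c\sqrt{\log v/(nT)}$, under which the estimator is wrong with probability at least $1/2$.
\end{thm}

\section{Concluding Remarks}\label{sec:conc}

The ordered factorization is a parameter of the Kronecker covariance model. It is identified outside an explicit exceptional set, an uninformed choice of it discards nearly all of the dependence, and it can be estimated at about the cost of computing the quadratic form estimator once.

Some questions remain. For a given pair of orders, Theorem \ref{thm:det} is only an upper bound, and the true rate is tied to the binary digits of powers of three. Theorem \ref{thm:rand} is proved for prime sizes only. Under strong cross-sectional dependence $\varepsilon_{n,T}$ is of larger order than the bound in Theorem \ref{thm:low}, and we have not determined the optimal separation there.

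\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:id}}

Let $\Sigma=A\otimes B$ with $B$ of size $q\times q$. Then $B$ is proportional to the leading $q\times q$ block of $\Sigma$, and $A$ to the principal submatrix indexed by the multiples of $q$. This has three consequences. Both $A$ and $B$ may be taken positive definite. A divisor of $q$ is a cut of $\Sigma$ if and only if it is a cut of $B$. The number $qq'$ is a cut of $\Sigma$ if and only if $q'$ is a cut of $A$. In particular, factorizations of $\Sigma$ correspond to chains of cuts under divisibility, and $q$ is a cut if and only if $\log\Sigma$ lies in the linear space
\begin{equation}\label{V}
V_q:=\{E\otimes I_q+I_{n/q}\otimes F:\ E,F\text{ symmetric}\}.
\end{equation}

\begin{proof}[Proof of part (i)]
Write $q=ga$ and $q'=gb$, so that $a,b\ge2$ are coprime and $ab\mid n/g$. Partition $H:=\log\Sigma$ into $g\times g$ blocks $H_{x,y}$, $0\le x,y<n/g$. For $h\ge0$ write
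\[
H_{x,x+h}=f_h(x)I_g+K_h(x),\qquad \tr K_h(x)=0,
\]
with both terms set to zero when $x+h\ge n/g$. Since $H\in V_q$, the following hold.
\begin{enumerate}[(a)]
\item $K_h(x)$ depends only on $x\bmod a$. If $h>0$, it vanishes when $x\equiv-1\pmod a$.
\item If $0<h<a$, then $f_h(x)$ depends only on $x\bmod a$ and vanishes when $x\equiv-1\pmod a$. If $h$ is a positive multiple of $a$, then $f_h(x)$ depends only on $\lfloor x/a\rfloor$. For every other $h>0$, $f_h=0$.
\item For $a\nmid x$, the increment $f_0(x)-f_0(x-1)$ depends only on $x\bmod a$.
\end{enumerate}
The same statements hold with $b$ in place of $a$. By the Chinese remainder theorem, a function that depends only on $x\bmod a$ and also only on $x\bmod b$ is constant. Hence $K_0$ is constant and $K_h=0$ for $h>0$.

Suppose that $h>0$ and $f_h\ne0$. The same argument rules out $h<\min(a,b)$. Suppose next that $h<a$ and $b\mid h$. Then $f_h$ has period $a$, and $f_h(x)=f_h(x-1)$ unless $b\mid x$. For each $1\le i<a$, one of $i$ and $i+a$ is not divisible by $b$, so $f_h(i)=f_h(i-1)$. Thus $f_h$ is constant and hence zero, a contradiction. The case $h<b$, $a\mid h$ is symmetric. It follows that $ab\mid h$ and that $f_h$ changes value only at multiples of $ab$.

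Finally, every pair of nonzero residues modulo $a$ and $b$ occurs for some $x$. So by (c) the increment of $f_0$ takes one value $\alpha$ at all $x$ with $ab\nmid x$. Altogether, for some symmetric $E$,
\[
H=E\otimes I_l+\alpha\,I_{n/l}\otimes\diag(0,1,\ldots,ab-1)\otimes I_g+I_{n/g}\otimes K_0.
\]
The three terms commute, and exponentiating gives the result with $t=e^\alpha$.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii)]
Call a cut \textit{rigid} if it is comparable with every cut. The rigid cuts form a chain. Let $\Sigma=F_s\otimes\cdots\otimes F_1$ be the corresponding factorization. Every cut of $\Sigma$ lies between two consecutive rigid cuts in the divisibility order, so no $F_i$ has a nontrivial rigid cut of its own.

Suppose that $F=F_i$, of size $N$, is decomposable. Let $l$ be the largest cut of $F$ whose leading $l\times l$ block is geometric. The smallest cut $q>1$ of $F$ is incomparable with some cut $q'$, and $\gcd(q,q')=1$ by minimality. So $l>1$ by part (i). Let the leading $l\times l$ block be proportional to $G_l(t)$.

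If $l<N$, choose a cut $q''$ incomparable with $l$, and put $g:=\gcd(l,q'')$ and $l':=\lcm(l,q'')$. Then $g<l<l'$ and $F=A\otimes G_{l'/g}(t')\otimes B$. Because $g<l$, the matrix $B$ is proportional to $G_g(t)$ and $t'=F_{g,g}/F_{0,0}=t^g$. By (\ref{geo}), the leading $l'\times l'$ block is geometric, which contradicts the choice of $l$. So $l=N$ and $F$ is geometric.

Factorizations into indecomposable matrices correspond to maximal chains of cuts. A maximal chain contains every rigid cut. Inside a geometric $F_i$ every divisor is a cut, so there the chain proceeds by prime steps in an arbitrary order. This proves (ii) and the first claim of (iii).

If the order is not unique, some geometric $F_i$ has a size divisible by two distinct primes. Two adjacent factors of it then have different sizes and a geometric product. Conversely, the sizes of such a pair can be interchanged by (\ref{geo}). Given $\bn$, we have $\Sigma_j=\PT_{P_{j-1},n_j}(\Sigma)$.
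\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}

\begin{proof}
We have $\|\Sigma_j\|_F^2/n_j^2\le\lambda_{\max}(\Sigma_j)/n_j\le1-\kappa/d$ and $\|\Sigma_j\|_F^2\ge(1+\kappa^2/d^2)\|\Sigma_j\|_{\ell_2}^2$. Multiplying over $j$ shows that both $\|\Sigma\|_F/\tr\Sigma$ and $\|\Sigma\|_{\ell_2}/\|\Sigma\|_F$ are at most $n^{-c}$. The first claim follows.

The map $\PT_{q,m}$ is scale invariant, so we may replace $M_T$ by $M:=TM_T/(T-1)$. This is distributed as an average of $T-1$ independent outer products of $N(0,\Sigma)$ vectors. The sums in (\ref{pt}), and $\tr M$ itself, have the form $\tr(EM)$ with $E$ symmetric and $\|E\|_{\ell_2}\le1$. Since $n$ has at most $Cv^d$ divisors, at most $Cv^d$ matrices $E$ are involved.

Apply Lemma \ref{lem:HW} to $I_{T-1}\otimes\Sigma^{1/2}E\Sigma^{1/2}/(T-1)$ with $u=(d+2)\log v$, noting that $\|\Sigma^{1/2}E\Sigma^{1/2}\|_F\le\|\Sigma\|_F$. With probability at least $1-C/v^2$, all these $E$ satisfy
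\[
|\tr(EM)-\tr(E\Sigma)|\le C\big(\|\Sigma\|_F\sqrt{u/T}+\|\Sigma\|_{\ell_2}u/T\big)\le C\varepsilon_{n,T}\tr\Sigma.
\]
Taking ratios completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

Put $\epsilon:=1/(2d)$, and call a real number $\theta$ \textit{active} if $\fr\theta\ge\epsilon$. We shall use repeatedly that
\begin{equation}\label{double}
\fr{p\theta}=p\fr\theta\qquad\text{if $\theta$ is inactive and }p\in\{2,\ldots,d\}.
\end{equation}
The following lemma reduces both theorems of Section \ref{sec:wrong} to counting active numbers.

\subsubsection{Lemma \ref{lem:digits}}

\begin{lemma}\label{lem:digits}
Let Assumption \ref{as:basic} hold, $m\le d$ and $qm\mid n$. Let $U_\ell$ be the number of $j\in\{0,\ldots,v\}$ for which $\ell q/P_j$ is active, and $W_\ell$ the number for which $\ell P_j/(qm)$ is active. For every integer $L\ge1$,
\[
\|\PT_{q,m}(\Sigma)-I_m\|_F\le C\Big(\sum_{\ell=1}^{d}e^{-cU_\ell}+\frac1L+\sum_{\ell=1}^L\frac{e^{-cW_\ell}}{\ell}\Big).
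\]
\end{lemma}

\begin{proof}
Write each index as $x=\sum_jx_jP_{j-1}$ with digits $0\le x_j<n_j$. Then $\Sigma_{x,y}=\sigma^2\prod_j[\Sigma_j]_{x_j,y_j}$. The correlation matrix of $\Sigma_j$ has smallest eigenvalue at least $\kappa/d$, so its off-diagonal entries are at most $1-\kappa/d$ in absolute value. If $x$ and $y$ differ in $h$ digits, it follows that
\[
|\Sigma_{x,y}|\le(1-\kappa/d)^h\sqrt{\Sigma_{x,x}\Sigma_{y,y}}.
\]
If $y-x=\ell q$, then $\ell q/P_j\equiv\sum_{i\le j}(y_i-x_i)P_{i-1}/P_j$ modulo one. Therefore
\[
\epsilon U_\ell\le\sum_j\fr{\ell q/P_j}\le\sum_j\ \sum_{i\le j:\ x_i\ne y_i}2^{i-j}\le2h.
\]
By the Cauchy--Schwarz inequality, the entry (\ref{pt}) with $b-a=\ell>0$ is at most $me^{-cU_\ell}$ in absolute value.

For the diagonal, let $X$ be a random index with $\Prob(X=x)=\Sigma_{x,x}/\tr\Sigma$. Then $[\PT_{q,m}(\Sigma)]_{a,a}/m$ is the probability that the fractional part of $X/(qm)$ lies in $[a/m,(a+1)/m)$. The digits $X_j$ are independent, and each takes each of the values $0$ and $1$ with probability at least $\kappa/d$. So for active $\theta$,
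\[
|\E e^{2\pi\mathrm i\theta X_j}|\le1-(2\kappa/d)(1-\cos\pi\epsilon)\le e^{-c}.
\]
The number $\ell P_v/(qm)$ is an integer and so is inactive. Hence $|\E e^{2\pi\mathrm i\ell X/(qm)}|\le e^{-cW_\ell}$, and Lemma \ref{lem:ET} finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:det}}

\begin{proof}
We may assume that $D:=D(q)$ exceeds a large constant. Write $q/P_J=u/u'$ in lowest terms, so that $uu'=e^D$ and $u\le u'<du$. For $1\le\ell\le D$, consider either of the sequences
\[
\theta_t=\frac{\ell q}{P_{J-t}}\quad(0\le t\le J),\qquad\qquad\theta_t=\frac{\ell P_{J+t}}{qm}\quad(0\le t\le v-J).
\]
In both, the successive ratios lie in $\{2,\ldots,d\}$, the last term is an integer, and $1/d\le\theta_0\le dD$. The denominator of $\theta_0$ is at least $u/\ell\ge e^{D/3}$. Hence $\theta_t$ is defined and is not an integer for all $t\le t^*:=D/(4\log d)$.

Let $\log D\le t\le t^*$, and let $N$ be an integer nearest to $\theta_t$. If $N=0$, then $\theta_t$ is active. Otherwise $1\le N\le2Dd^{t+1}$, and $\theta_t/N\ne1$ equals $\ell/N$ times a product of powers of the primes up to $d$, with exponents $O(D)$. Lemma \ref{lem:BW} gives
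\[
\fr{\theta_t}\ge|\theta_t/N-1|\ge\exp(-Ct\log D).
\]
By (\ref{double}), $\fr{\theta_t}$ at least doubles at each step until an active term is reached. This happens before the sequence ends, because its last term is an integer. So there is an integer $K\asymp\log D$, with $K\ge\log D$, such that $[t,Kt)$ contains the index of an active term.

Taking $t=K,K^2,\ldots$ up to $t^*$ shows that $U_\ell$ and $W_\ell$ are at least $c\log D/\log\log D$. Now apply Lemma \ref{lem:digits} with $L=\lfloor D\rfloor$. The factor $\log D$ from the harmonic sum is absorbed by decreasing $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rand}}

The bound of Theorem \ref{thm:det} is not summable in $D$. We show that a random order improves it to a bound that decays faster than any power.

The next two lemmas use the following setting. An urn contains $N$ primes from $\mathcal P$, which are drawn without replacement in the order $p_1,\ldots,p_N$. The urn is \textit{$\alpha$-balanced} if every prime of $\mathcal P$ has relative frequency at least $\alpha$ in it. A rational number $\theta$ is \textit{admissible} if $\theta p_1\cdots p_N$ is an integer and some $p_*\in\mathcal P$ does not divide the denominator of $\theta$. Put $\theta_t:=\theta p_1\cdots p_t$, and let $B_t$ be the logarithm of the denominator of $\theta_t$. Then
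\begin{equation}\label{B}
0\le B_{t-1}-B_t\le\log p_t,\qquad B_t=B_{t-1}\text{ if }p_t=p_*,\qquad N-t\ge B_t/\log d.
\end{equation}
At any stopping time $t$, the remaining draws are in uniformly random order and $\theta_t$ is admissible for the remaining urn.

\subsubsection{Lemmas \ref{lem:stage} and \ref{lem:decay}}

\begin{lemma}\label{lem:stage}
Let $\eta:=\kappa\log2/(40\log d)$. For each integer $K\ge1$ and each $\zeta>0$, there is $B^*=B^*(K,\zeta,d,\kappa)$ with the following property. If the urn is $\kappa/4$-balanced, $\theta$ is admissible and $B_0\ge B^*$, then with probability at least $1-\zeta$ there are at least $K$ times $t$ at which $\theta_t$ is active and $B_t>2\eta B_0$.
\end{lemma}

\begin{proof}
\textit{Step 1: most starting points give $K$ active terms.} Let $Z_h$ be the set of real $\xi$ for which there exist $a_1,\ldots,a_h\in\{2,\ldots,d\}$ such that fewer than $K$ of the numbers $\xi,\xi a_1,\ldots,\xi a_1\cdots a_h$ are active. Membership of $Z_h$ depends only on $\fr\xi$. The sets $Z_h\cap[\epsilon,1/2]$ are finite unions of intervals and decrease with $h$.

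If $\xi$ belongs to every $Z_h$, K\"onig's lemma gives an infinite sequence of multipliers along which the terms are eventually inactive. By (\ref{double}) they are then eventually integers, so $\xi$ is rational. Thus the Lebesgue measure of $Z_h\cap[\epsilon,1/2]$ tends to zero. Fix $h$ and a finite family $\mathcal I$ of intervals of positive length, with total length at most $\zeta/32$, that covers $\{\log\xi:\xi\in Z_h\cap[\epsilon,1/2]\}$. Below we choose a large integer $s$ depending on $\mathcal I$, $\zeta$, $d$ and $\kappa$, and after that we choose $B^*$.

\textit{Step 2: reduction to a start near an integer.} Put $t_0:=K(sd+1)$. Suppose that $\fr{\theta_t}\ge\epsilon d^{-s}$ for all $t\le t_0$. By (\ref{double}), any $sd+1$ consecutive times in $[0,t_0]$ include an active one. Since $B_{t_0}\ge B_0-t_0\log d>2\eta B_0$, the conclusion holds in this case.

Otherwise, condition on the draws up to the first $t\le t_0$ with $\fr{\theta_t}<\epsilon d^{-s}$, and restart the clock there. Write $B$ for the original value of $B_0$. If $B^*$ is large, then after the restart the urn is $\kappa/5$-balanced, $B_0\ge3B/4$, and $x:=\fr{\theta_0}$ satisfies $e^{-B_0}\le x<\epsilon d^{-s}$. Let $\tau$ be the first active time. It exists because $\theta_N$ is an integer. By (\ref{double}), $\tau>s$ and
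\begin{equation}\label{exit}
\log\fr{\theta_\tau}=\log x+\Lambda,\qquad \Lambda:=\log(p_1\cdots p_\tau)\le B_0.
\end{equation}

\textit{Step 3: a fixed fraction of $B_0$ remains at time $\tau$.} Let the urn contain $N_p$ copies of $p$. Let $\mathcal T$ be the event that, for every $t\ge s$ and every $p$, the frequencies of $p$ among the first $t$ draws and among the last $t$ draws are within $s^{-1/3}$ of $N_p/N$. By Lemma \ref{lem:urn}(i), for large $s$,
\[
\Prob(\mathcal T^c)\le4r\sum_{t\ge s}\exp(-2ts^{-2/3})\le\zeta/2.
\]
On $\mathcal T$, at least $\kappa\tau/10\ge\kappa\Lambda/(10\log d)$ of the first $\tau$ draws equal $p_*$. These contribute at least $4\eta\Lambda$ to $\Lambda$ and leave the denominator unchanged. So
\begin{equation}\label{remain}
B_\tau\ge B_0-(1-4\eta)\Lambda\ge4\eta B_0\ge3\eta B.
\end{equation}
For large $B^*$, (\ref{B}) and (\ref{remain}) give $N-\tau\ge\max(s,h)$ and $B_{\tau+h}>2\eta B$ on $\mathcal T$. It now suffices to show that $\Prob(\mathcal T,\ \theta_\tau\in Z_h)\le\zeta/2$.

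\textit{Step 4: the exit point is spread out.} For $z\in\mathbb Z^{\mathcal P}$ put $|z|:=\sum_pz_p$ and $\Lambda(z):=\sum_pz_p\log p$. Let $\pi(z)$ be the probability that the vector of counts of the primes drawn equals $z$ at some time. For $0\le z_p\le N_p$ and $|z|<N$,
\[
\pi(z)=\binom N{|z|}^{-1}\prod_p\binom{N_p}{z_p},\qquad
\frac{\pi(z+\mathbf e_p)}{\pi(z)}=\frac{N_p-z_p}{N-|z|}\cdot\frac{|z|+1}{z_p+1},
\]
where $\mathbf e_p$ is a unit vector. Call $z$ \textit{typical} if $s\le|z|\le N-s$ and, for all $p$, both $z_p/|z|$ and $(N_p-z_p)/(N-|z|)$ are within $s^{-1/3}$ of $N_p/N$. On $\mathcal T$, the count vector at time $\tau$ is typical. Since $N_p/N\ge\kappa/5$, the ratio formula shows that, for each fixed $a\in\mathbb Z^{\mathcal P}$, $\pi(z+a)/\pi(z)\to1$ as $s\to\infty$. The convergence is uniform over the urn and over typical $z$.

Let $I$ be an interval of length $0<\beta\le1/4$, and put $\nu:=\lfloor1/(4\beta)\rfloor$. Because $r\ge2$, the group $\Lambda(\mathbb Z^{\mathcal P})$ is dense in $\mathbb R$. Choose $a^1,\ldots,a^\nu\in\mathbb Z^{\mathcal P}$, depending only on $\beta$ and $\mathcal P$, with $(2i-2)\beta<\Lambda(a^i)<(2i-1)\beta$. The intervals $I+\Lambda(a^i)$ are disjoint and lie in an interval $I'$ of length $1/2<\log2$. The path of count vectors visits at most one $z$ with $\Lambda(z)\in I'$. Hence, for large $s$,
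\[
1\ge\sum_{i=1}^\nu\ \sum_{z\text{ typical},\ \Lambda(z)\in I}\pi(z+a^i)\ge\frac\nu2\sum_{z\text{ typical},\ \Lambda(z)\in I}\pi(z)\ge\frac\nu2\,\Prob(\mathcal T,\ \Lambda\in I).
\]
So $\Prob(\mathcal T,\ \Lambda\in I)\le16\beta$, a bound that is trivial for $\beta>1/4$. The required size of $s$ does not depend on the position of $I$. Apply the bound to the members of $\mathcal I$, translated by $-\log x$. By (\ref{exit}), $\Prob(\mathcal T,\ \theta_\tau\in Z_h)\le\zeta/2$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let the urn be $\kappa/2$-balanced, let $\theta$ be admissible, and let $W$ be the number of active terms among $\theta_0,\ldots,\theta_N$. For all $a,A>0$ there is $C'=C'(a,A,d,\kappa)$ such that $\E e^{-aW}\le C'(1+B_0)^{-A}$.
\end{lemma}

\begin{proof}
Choose $K$ and $\zeta$ with $e^{-aK}+\zeta\le\eta^{2A}$. We may assume that $B_0$ is large. Put $k:=\lfloor\log B_0/(2\log(1/\eta))\rfloor$, and for $0\le i\le k$ let $\tau_i$ be the first $t$ with $B_t\le\eta^iB_0$. By (\ref{B}),
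\[
B_{\tau_i}\ge\eta^iB_0/2\ge\sqrt{B_0}/2\ge B^*.
\]
Let $\mathcal E_i$ be the event that the urn remaining at time $\tau_i$ is $\kappa/4$-balanced. That urn holds at least $c\sqrt{B_0}$ primes. Lemma \ref{lem:urn}(i), with a union bound over its possible sizes, gives $\Prob(\bigcup_i\mathcal E_i^c)\le C\exp(-c\sqrt{B_0})$.

Let $W^{(i)}$ count the active times in $[\tau_i,\tau_{i+1})$. Any $t$ with $B_t>2\eta B_{\tau_i}$ precedes $\tau_{i+1}$. So on $\mathcal E_i$, Lemma \ref{lem:stage} bounds the conditional expectation of $\exp(-aW^{(i)})$, given the draws up to $\tau_i$, by $\eta^{2A}$. Conditioning successively,
\[
\E e^{-aW}\le\eta^{2Ak}+C\exp(-c\sqrt{B_0})\le C'B_0^{-A}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:rand}}

\begin{proof}
For part (i), fix $q$ and $2\le m\le d$ with $qm\mid n$. Put $k:=\Omega(q)$ and $k_*:=1+\min(k,v-k)$. We claim that
\begin{equation}\label{one}
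\E\|\PT_{q,m}(\Sigma)-I_m\|_F\le Ck_*^{-(r-1)/2}.
\end{equation}
The integers $\Omega(Q_0),\ldots,\Omega(Q_{w-1})$ are distinct, so summing (\ref{one}) along the working path gives part (i).

The claim is trivial for $k=0$. Otherwise condition on $P_k$. Then $(n_k,\ldots,n_1)$ and $(n_{k+1},\ldots,n_v)$ are draws without replacement from two urns. By Lemma \ref{lem:urn}(i), both urns are $\kappa/2$-balanced outside an event of probability at most $Ce^{-ck_*}$. Suppose that they are. Write $q/P_k=u/u'$ in lowest terms and put $\Delta:=\Omega(u)=\Omega(u')$. Let $\Delta$ exceed a large constant and let $1\le\ell\le L:=\Delta^r$.

The number $\ell q/P_k=\ell u/u'$ is admissible for the first urn, since no prime factor of $u$ divides its denominator. The number $\ell P_k/(qm)=\ell u'/(um)$ is admissible for the second urn. Indeed, some prime divides $u'$ at least $\Delta/r>\log_2d$ times, and that prime cannot divide the denominator. Both denominators are at least $2^\Delta/\ell\ge e^{\Delta/2}$. Lemma \ref{lem:decay} with $A=r+1$ bounds the conditional expectations of $e^{-cU_\ell}$ and $e^{-cW_\ell}$ by $C\Delta^{-r-1}$. Lemma \ref{lem:digits} now gives
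\[
\E\big[\|\PT_{q,m}(\Sigma)-I_m\|_F\ \big|\ P_k\big]\le C(1+\Delta)^{-r},
\]
and this bound is trivial for bounded $\Delta$.

The exponent vectors of $q$ and $P_k$ lie in the same $(r-1)$-dimensional lattice $\{z:|z|=k\}$, at $\ell_1$ distance $2\Delta$. So the sum of $(1+\Delta)^{-r}$ over the possible values of $P_k$ is bounded. By Lemma \ref{lem:urn}(ii), each value has probability at most $Ck_*^{-(r-1)/2}$. This proves (\ref{one}).

For part (ii), let $\bfm$ be an independent copy of $\bn$. Given $P_k=Q_k=q$, the sizes $n_{k+1}$ and $m_{k+1}$ are independent and have the same law on $r$ values, so they agree with probability at least $1/r$. When they agree, $\Sigma_{k+1}^*=\Sigma_{k+1}$. By Lemma \ref{lem:urn}(ii),
\[
\E S(\bfm)\ge\frac\kappa r\sum_{k=0}^{v-1}\sum_q\Prob(P_k=q)^2\ge cg_r(v).
\]
Some value of $\bfm$ does at least as well as this average.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

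\begin{proof}
For part (i), rescale so that $\sigma=1$. The inequality $z-1\ge\log z$ and Jensen's inequality in an eigenbasis of $\Gamma$ give $\tr(\Sigma\Gamma^{-1})/n-1\ge-\tr(\Sigma\log\Gamma)/n$. Hence
\[
\frac2n\big[\KL(\Sigma,\Gamma)-\KL(\Sigma,I_n)\big]\ge-\frac1n\tr[(\Sigma-I_n)\log\Gamma]=-\sum_k\frac{\tr[(\Sigma_k^*-I_{m_k})\log\Gamma_k]}{m_k}\ge-CS(\bfm).
\]
Also $2\KL(\Sigma,I_n)/n=-\sum_jn_j^{-1}\log\det\Sigma_j\ge cv$, by Assumption \ref{as:signal} and the bound $z-1-\log z\ge(z-1)^2/(2d^2)$ on $(0,d]$. Part (i) follows.

For part (ii), if $\bn$ is random then $\E S(\bfm)=o(v)$ by Theorem \ref{thm:rand}. Suppose that $\bfm$ is random, and fix $D_0\ge16$. If $\Omega(q)=k$ and $D(q)\le D_0$, then $q=P_Ju/u'$ with $uu'\le e^{D_0}$ and $|J-k|\le D_0/\log2$. The number of such $q$ is bounded in terms of $D_0$. By Lemma \ref{lem:urn}(ii), the expected number of $k$ with $D(Q_k)\le D_0$ is $O(\sqrt v)$. Applying Theorem \ref{thm:det} to the other $k$, and letting $v\to\infty$ and then $D_0\to\infty$, gives $\E S(\bfm)=o(v)$ again.

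By Lemma \ref{lem:sample}, $\sum_k\|\tilde\Sigma_k-I_{m_k}\|_F=o_p(v)$. Also $\tr M_T/\tr\Sigma=O_p(1)$. Therefore
\[
\frac{\|\tilde\Sigma(\bfm)\|_F^2}{\|\Sigma\|_F^2}=\Big(\frac{\tr M_T}{\tr\Sigma}\Big)^2\,\frac{\prod_k\big(1+\|\tilde\Sigma_k-I_{m_k}\|_F^2/m_k\big)}{\prod_j\big(1+\|\Sigma_j-I_{n_j}\|_F^2/n_j\big)}\le\frac{O_p(1)e^{o_p(v)}}{(1+\kappa^2/d)^v}\xrightarrow{p}0.
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sel}}

We need a quantitative form of Theorem \ref{thm:id} whose constant does not depend on $n$.

\begin{lemma}\label{lem:gap}
Under Assumption \ref{as:basic}, let $L:=\gcd(n/P_{j-1},\bar d)$ and $F:=\PT_{P_{j-1},L}(\Sigma)$. Then $e_{n_j}(F)=0$, and $e_p(F)\ge c\delta_j$ for every $p\mid L$ with $2\le p<n_j$.
\end{lemma}

\begin{proof}
Since $n_j\mid L$, we have $F=A\otimes\Sigma_j$ with $A=\PT_{P_j,L/n_j}(\Sigma)$. This gives the first claim.

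We next bound $F$ from below. It is the average of the diagonal $L\times L$ blocks of $\Sigma':=\Sigma_v\otimes\cdots\otimes\Sigma_j$. Let $i\ge j$ be the first index with $R:=n_j\cdots n_i\ge2L$, or let $i=v$ if there is none. Then $R\le2Ld$ and, in the positive semidefinite order,
\[
\Sigma'\succeq\kappa^{i-j+1}\,\Sigma_v\otimes\cdots\otimes\Sigma_{i+1}\otimes I_R.
\]
Each diagonal $R\times R$ block on the right is a multiple of the identity and contains a whole diagonal $L\times L$ block. Keeping one such block from each and discarding the rest gives $F\succeq\kappa^{i-j+1}(L/R)I_L\succeq cI_L$. The normalized partial traces of $F$, including $A$, inherit this lower bound.

Define the spaces (\ref{V}) in dimension $L$. The matrix $F':=\PT_{p,L/p}(F)\otimes\PT_{1,p}(F)$ has $\log F'\in V_p$. The eigenvalues of $F$ and $F'$ lie in $[c,C]$, where the matrix logarithm is Lipschitz. So $\dist(\log F,V_p)\le Ce_p(F)$.

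On $V_{n_j}$, the seminorms $\dist(\cdot,V_p)$ and $\dist(\cdot,V_p\cap V_{n_j})$ have the same kernel and are therefore equivalent. Only finitely many triples $(L,p,n_j)$ occur, so the constant depends only on $d$. Let $H$ be the orthogonal projection of $\log F\in V_{n_j}$ onto $V_p\cap V_{n_j}$. Then $\|H\|_F\le C$ and $\|e^H-F\|_F\le Ce_p(F)$.

The matrix $e^H$ has the cuts $p$ and $n_j$. By Theorem \ref{thm:id}(i), its leading $n_j\times n_j$ block is decomposable if $\gcd(p,n_j)>1$ and geometric otherwise. The corresponding block of $F$ is $A_{0,0}\Sigma_j$, with $A_{0,0}\ge c$. Dividing both blocks by $A_{0,0}$ gives $\delta_j\le Ce_p(F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
Work on the event of Lemma \ref{lem:sample}, and suppose that the procedure has reached $q=P_{j-1}$. The function $e_p$ is Lipschitz on the positive semidefinite matrices of trace $L$. By Lemma \ref{lem:gap}, there are constants $c_1,C_1>0$ such that $e_{n_j}(\hat F)\le C_1\varepsilon_{n,T}$, while $e_p(\hat F)\ge c_1\delta-C_1\varepsilon_{n,T}$ for every candidate $p<n_j$. With $C_0=C_1$ and $c_0=c_1/3$, the first quantity is at most $\lambda$ and the others are at least $2\lambda$. So the procedure selects $n_j$, and the result follows by induction on $j$.
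\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{proof}
Put $\rho:=c\sqrt{\log v/(nT)}$. Obtain $A$ from $I_2$, and $B$ from $I_3$, by setting the entries $(0,1)$ and $(1,0)$ equal to $\rho$. Let $\Sigma^{(0)}$ be the Kronecker product of $v/2$ copies of $A\otimes B$. For $1\le i\le v/2$, obtain $\Sigma^{(i)}$ by replacing the $i$th copy with $B\otimes A$. These models have distinct lists $\bn$. For large $v$, each satisfies Assumption \ref{as:basic}, $\delta\ge\rho$ and $\|\Sigma^{(i)}\|_F^2\le n(1+\rho^2)^v\le2n$.

The common sub-matrices cancel in $(\Sigma^{(0)})^{-1}\Sigma^{(i)}$, so the divergence between the laws of the samples is
\[
T\KL(\Sigma^{(i)},\Sigma^{(0)})=\frac{nT}6\KL(B\otimes A,A\otimes B)\le CnT\rho^2=Cc^2\log v,
\]
with $C$ absolute. By Fano's inequality, the probability of a correct decision, averaged over $1\le i\le v/2$, is at most $(Cc^2\log v+\log2)/\log(v/2)$. This is below $1/2$ when $c$ is small and $v$ is large.
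\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[\citealp{BW}, rational case]\label{lem:BW}
Let $\alpha_1,\ldots,\alpha_k$ be positive rationals, where the numerator and denominator of $\alpha_i$ are at most $A_i$, with $A_i\ge3$. Let $b_1,\ldots,b_k$ be integers of absolute value at most $B$, with $B\ge3$. If $\prod_i\alpha_i^{b_i}\ne1$, then
\[
\Big|\prod_i\alpha_i^{b_i}-1\Big|\ge\exp(-C_k\log A_1\cdots\log A_k\log B),
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{lemma}[\citealp{ET}]\label{lem:ET}
There is an absolute constant $C$ such that, for every random variable $\xi$ with values in $[0,1)$, every interval $I\subset[0,1)$ of length $|I|$ and every integer $L\ge1$,
\[
\big|\Prob(\xi\in I)-|I|\big|\le C\Big(\frac1L+\sum_{\ell=1}^L\frac{|\E e^{2\pi\mathrm i\ell\xi}|}\ell\Big).
\]
\end{lemma}

\begin{lemma}[Hanson--Wright inequality; see \citealp{RV}]\label{lem:HW}
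There is an absolute constant $C$ such that, for a standard normal vector $Z$, a symmetric matrix $A$ and $u>0$, we have $|Z^{\intercal}AZ-\tr A|\le C(\|A\|_F\sqrt u+\|A\|_{\ell_2}u)$ with probability at least $1-2e^{-u}$.
\end{lemma}

\begin{lemma}\label{lem:urn}
\begin{enumerate}[(i)]
\item In $t$ draws without replacement, the frequency of a given prime differs from its frequency in the urn by more than $\gamma$ with probability at most $2e^{-2t\gamma^2}$.
\item Let Assumptions \ref{as:basic}(i) and \ref{as:primes} hold, let $\bn$ be a uniformly random arrangement, and put $k_*:=1+\min(k,v-k)$. Then
\[
\max_q\Prob(P_k=q)\le Ck_*^{-(r-1)/2},\qquad\sum_q\Prob(P_k=q)^2\ge ck_*^{-(r-1)/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is due to \citet{Hoeffding}. In part (ii) we may take $0<k<v$. Let $p$ occur $N_p$ times in $\bn$. The exponents of $P_k$ are distributed as $r$ independent binomial variables with parameters $(N_p,k/v)$, conditioned to have sum $k$. Each of these variables, and their sum, has variance of order $k_*$ and hence a largest atom of order $k_*^{-1/2}$. Since $k$ is the mode of the sum, the first bound follows.

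Each exponent of $P_k$ has variance at most $k_*$. By Chebyshev's inequality, $P_k$ lies with probability at least $1/2$ in a set of at most $Ck_*^{(r-1)/2}$ values. The Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\end{document}
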